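# A Short Proof of the Overlay Bound for Connectivity-Splitting Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The survivable network design problem asks for a cheapest network with prescribed numbers of edge-disjoint paths between nodes. When costs are nonnegative and edges may be duplicated, the Overlay heuristic meets these requirements in stages. Balakrishnan, Magnanti, and Mirchandani bounded its cost relative to the linear programming value of their connectivity-halving model, given a guarantee for each stage relative to that stage's cutset relaxation. We prove their theorem in a few lines by writing the bound as a weighted average of two numbers. The argument replaces their two cases with one formula, which agrees with theirs in the first case and is at least as strong in the second. We also give short proofs that the connectivity-splitting models are valid, and show that the halving model is the weakest of them, so the Overlay bound holds for the whole family. A four-node example shows that the connectivity-dividing models are not LP-equivalent, contrary to a claim in their working paper.

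## 1. Introduction

A communication network usually serves a few customers who need protection against failures and many who need only a connection. The **survivable network design (SND) problem** captures this distinction. Its data are an undirected graph $G=(N,E)$, edge costs $c_e\ge 0$, and symmetric integer requirements $r_{ij}\ge 0$. A design must contain $r_{ij}$ edge-disjoint paths between every two nodes $i$ and $j$. If *edge duplication* is permitted, it may buy several copies of an edge. A node $i$ is *regular* if $\rho_i=\max_j r_{ij}$ equals one, and *critical* if $\rho_i\ge2$. Instances with a regular node are called *multi-connected network with branches (MNB)* problems.

Goemans and Bertsimas [1993] analyzed heuristics that raise connectivity one level at a time. For MNB problems they improved their bound relative to the integer optimum by dividing the two-connected part of an optimal design into halves. Balakrishnan, Magnanti, and Mirchandani [1994, 2000] built such a division into a family of *connectivity-splitting* formulations. We call their 2000 working paper BMM. Its principal worst-case result, Theorem 6, bounds the Overlay heuristic with edge duplication relative to the linear programming value of the *connectivity-halving* formulation. All our references to BMM concern the working paper; we have not consulted the journal version of 2004. Jain [2001] obtained a factor of two for the SND problem by iterative rounding, but that result concerns a different algorithm and does not bound the Overlay heuristic.

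This paper gives a simpler proof of BMM's Theorem 6. Their proof decomposes the halving relaxation into two linear programs and relaxes each to an equal-connectivity problem. That lower bound pays for the first two stages. The later stages need a second lower bound, obtained from the cutset model through their Theorem 2. An exchange of terms at the second stage then leads to two cases.

We work with a single optimal solution $(x,y)$ of the halving relaxation. The vector $x$ pays for the first stage, multiples of $y$ pay for all the others, and $y$ costs no more than $x$. These facts give the theorem without the decomposition, the cutset model, or a case analysis. The halving idea belongs to the authors cited above, and the use of $x$ and $y$ for the first two stages underlies BMM's inequality (3.3). Our contribution is to treat all stages after the first alike and to finish by averaging.

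Section 2 states the formulations and proves their validity and ranking. Section 3 contains the main proof, which needs only the linear program [HALF] from Section 2.3, and then applies the bound. Appendix A gives a counterexample to BMM's Proposition 4 and to the equality in their Theorem 5.

## 2. Modeling MNB problems

We assume throughout that the instance is feasible. For a model $M$, let $Z_M$ and $L_M$ be the optimal values of $M$ and of its linear programming relaxation.

### 2.1 Cutset formulation

For a nonempty proper subset $S$ of $N$ and an edge vector $a$, let $a(S)$ be the sum of $a_e$ over the edges with exactly one end in $S$. The *crossing requirement* of this cutset is $q(S)=\max\{r_{ij}: i\in S,\ j\notin S\}$. The cutset is *regular* if $q(S)=1$ and *critical* if $q(S)\ge2$. By Menger's theorem, the SND problem is

**Problem [CUT]:**
$$\min\{c\cdot u:\ u(S)\ge q(S)\text{ for all }S,\ \ u\ge0\text{ integer}\},$$
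with the added constraint $u\le1$ if duplication is forbidden.

Let $1=q_1<q_2<\dots<q_K$, with $K\ge2$, be integer levels that include every positive crossing requirement. BMM use the positive values of $\rho_i$ as levels.

### 2.2 Critical connectivity-splitting formulation

Choose $\mu\in[0,1]$ and a vector $\Phi$ of fractions $\phi_q\in[0,\frac12]$, one for each level $q\ge2$. Set
$$\phi=\min_q\phi_q,\qquad \alpha_1=\frac{\frac12-\mu\phi}{1-\phi},\qquad \alpha_q=\frac{\phi_q-\phi}{1-\phi}\quad(q\ge2).$$
Note that $0\le\alpha_1\le1$. BMM's model is the following.

**Problem [CCS($\mu,\Phi$)]:** minimize $c\cdot(b+z)$ subject to
$$b(S)+\mu x(S)+\alpha_1y(S)\ge1\qquad\text{if }q(S)=1,\tag{2.1}$$
$$x(S)+\alpha_qy(S)\ge q\phi_q\qquad\text{if }q(S)=q\ge2,\tag{2.2}$$
$$(1-\alpha_q)y(S)\ge q(1-\phi_q)\qquad\text{if }q(S)=q\ge2,\tag{2.3}$$
$$z\ge x+y,\qquad x,y\ge0,\qquad b\text{ binary},\qquad z\text{ integer},\tag{2.4}$$
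and $b+z\le1$ if duplication is forbidden.

Constraint (2.3) is equivalent to $y(S)\ge q(1-\phi)$. Also, $\mu\phi+\alpha_1(1-\phi)=\frac12$ and $\phi+\alpha_q(1-\phi)=\phi_q$. Hence the choice $x=\phi z$, $y=(1-\phi)z$ satisfies (2.1)–(2.3) whenever
$$b(S)+\tfrac12z(S)\ge1\ \text{ on regular cutsets},\qquad z(S)\ge q(S)\ \text{ on critical cutsets}.\tag{2.5}$$

**Theorem 1** (BMM, Theorems 1 and 2).
*With or without duplication, the feasible designs are exactly the vectors $b+z$ arising from feasible solutions of [CCS($\mu,\Phi$)]. Moreover, $L_{CUT}\le L_{CCS(\mu,\Phi)}$.*

**Proof:**
Constraint (2.1) and the sum of (2.2) and (2.3) show that $u=b+z$ satisfies $u(S)\ge q(S)$. This holds for fractional as well as integer solutions.

Conversely, view a feasible design $u$ as a multigraph. Let $b$ indicate its bridges, and put $z=u-b$. A regular cutset that contains no bridge contains at least two edges of the design. A critical cutset $S$ separates two nodes joined by $q(S)\ge2$ edge-disjoint paths. None of these paths uses a bridge, since a bridge on one of them would lie on all of them. Thus (2.5) holds, and we may take $x=\phi z$, $y=(1-\phi)z$. ♦

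This proof follows BMM's allocation argument, with bridges in place of their union of paths.

### 2.3 Types of connectivity splitting

The *branch-addition* model [BRANCH] takes $\mu=\frac12$ and $\Phi=0$. After eliminating $x$ and $y$, its cutset constraints are (2.5).

The *connectivity-dividing* model [DIV($\delta$)], for $\delta\ge2$, takes $\mu=1$ and every $\phi_q=1/\delta$. The halving model is [DIV(2)], in which all the $\alpha$ coefficients vanish. In its relaxation we may absorb $b$ into $x$ and set $z=x+y$. Its value, which we denote by $L_{DIV}$, is therefore that of

**Problem [HALF]:** minimize $c\cdot x+c\cdot y$ over $x,y\ge0$ subject to
$$x(S)\ge1\ \text{ on regular cutsets},\qquad x(S),\,y(S)\ge\tfrac12q(S)\ \text{ on critical cutsets},$$
and $x+y\le1$ if duplication is forbidden.

### 2.4 Tightness of the formulations

**Theorem 2.**
*With or without duplication, and for all $\mu$ and $\Phi$ as above,*
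$$L_{CUT}\le L_{DIV}\le L_{CCS(\mu,\Phi)}\le L_{BRANCH}.$$
*If $\phi>0$, then also $L_{CCS(1,\Phi)}\le L_{DIV(1/\phi)}$.*

**Proof:**
The first inequality is a case of Theorem 1, and the third follows from the substitution that led to (2.5).

For the second, take a fractional solution of [CCS($\mu,\Phi$)] and any $\lambda\in[0,1]$. Add $\lambda$ times (2.2) to $\frac12-\lambda\phi_q\ge0$ times the inequality $y(S)/(1-\phi)\ge q$. On every critical cutset this gives
$$\lambda x(S)+\frac{\frac12-\lambda\phi}{1-\phi}\,y(S)\ge\frac q2 .$$
The choices $\lambda=\mu$ and $\lambda=1-\mu$, together with (2.1), show that
$$\hat x=b+\mu x+\alpha_1y,\qquad \hat y=(1-\mu)x+(1-\alpha_1)y\tag{2.6}$$
is feasible for [HALF]. Since $\hat x+\hat y\le b+z$, it costs no more than the given solution.

Finally, the constraints $x(S)\ge q\phi$ and $y(S)\ge q(1-\phi)$ of [DIV($1/\phi$)] imply (2.2) and (2.3). The other constraints of that model are those of [CCS($1,\Phi$)]. ♦

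Theorem 2 contains both inequalities of BMM's Theorem 5. That theorem also asserts that $L_{DIV(\delta)}$ does not depend on $\delta$, which is false (Appendix A). Their Overlay bound does not rely on this assertion.

## 3. Worst-case analysis of heuristics for MNB problems

### 3.1 Preliminaries

Put $q_0=0$ and $\eta_k=q_k-q_{k-1}$. The *stage $k$ problem* asks for $\eta_k$ edge-disjoint paths, with duplication permitted, between every pair of nodes with $r_{ij}\ge q_k$. Its cutset relaxation has the value
$$L_k=\min\{c\cdot u:\ u\ge0,\ \ u(S)\ge\eta_k\text{ whenever }q(S)\ge q_k\}.$$

BMM describe this problem by its terminal set $N_{k+}=\{i:\rho_i\ge q_k\}$ and write $L_{0\eta_k}(N_{k+})$ for $L_k$. When $r_{ij}=\min\{\rho_i,\rho_j\}$, the stage joins all pairs in $N_{k+}$. For general requirements it must be read pairwise, as in their use of Steiner forests, because joining terminals that need no connection can be arbitrarily expensive.

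### 3.2 MNB problems with edge duplication: Overlay heuristic

The *Overlay heuristic* finds a solution to each of the $K$ stage problems and adds these solutions together. A cutset with requirement $q_m$ receives at least $\eta_1+\dots+\eta_m=q_m$ edges, so the resulting design is feasible. Let $Z^{Ovl}$ be its cost.

#### 3.2.1 Worst-case analysis

**Theorem 3.**
*Suppose that duplication is permitted and that, for each $k$, the stage $k$ solution costs at most $\theta_kL_k$, where $\theta_k\ge0$. Let $A=\sum_{k=2}^K\theta_k\eta_k/q_k$. Then*
$$Z^{Ovl}\le\max\{\theta_1,\ \tfrac12\theta_1+A\}\;L_{DIV}.$$

**Proof:**
Let $(x,y)$ be optimal for [HALF]. Since $(x,x)$ is also feasible, $c\cdot y\le c\cdot x$. The vector $x$ is feasible for the stage 1 relaxation, and $(2\eta_k/q_k)\,y$ is feasible for the stage $k$ relaxation when $k\ge2$. Therefore
$$Z^{Ovl}\le\theta_1\,c\cdot x+2A\,c\cdot y=\theta_1\,(c\cdot x-c\cdot y)+(\tfrac12\theta_1+A)\,(2\,c\cdot y).$$
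The weights $c\cdot x-c\cdot y$ and $2\,c\cdot y$ are nonnegative and sum to $L_{DIV}$. ♦

Under the same hypotheses, BMM's Theorem 6 states that
$$\frac{Z^{Ovl}}{L_{DIV}}\le\begin{cases}\frac12\theta_1+A&\text{if }\theta_2\eta_2/q_2\ge\frac12\theta_1,\\[2pt] \theta_1+A&\text{otherwise.}\end{cases}$$
Theorem 3 implies both bounds. In the first case $A\ge\frac12\theta_1$, so the maximum equals $\frac12\theta_1+A$. In every case the maximum is at most $\theta_1+A$.

In the second case, BMM's calculation actually yields the better bound $\theta_1+A-\theta_2\eta_2/q_2$. Theorem 3 implies this as well, and can improve on it. For levels $1,2,3$ and $(\theta_1,\theta_2,\theta_3)=(2,\frac43,1)$, their statement gives $3$, their calculation gives $\frac73$, and Theorem 3 gives $2$.

By Theorem 2, we may replace $L_{DIV}$ in Theorem 3 with $L_{CCS(\mu,\Phi)}$ for any $\mu$ and $\Phi$.

#### 3.2.2 Forest Overlay method

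Let $n=|N|$. Given any collection of node pairs, the algorithm of Goemans and Williamson [1995] finds a forest that joins each pair and costs at most $2-2/n$ times the value of the corresponding cutset relaxation. The *Forest Overlay* method uses $\eta_k$ copies of such a forest at stage $k$, so we may take every $\theta_k=2-2/n$. Since $\eta_2/q_2\ge\frac12$, we have $A\ge\frac12\theta_1$, and Theorem 3 gives BMM's Corollary 7.

**Corollary 4.**
*With duplication permitted, the Forest Overlay design costs at most*
$$\Big(1-\frac1n\Big)\Big(1+2\sum_{k=2}^K\frac{\eta_k}{q_k}\Big)L_{DIV}.$$

#### 3.2.3 Tree + Matching Overlay method

Suppose that $G$ is complete, the costs satisfy the triangle inequality, and $r_{ij}=\min\{\rho_i,\rho_j\}$. At stage $k$, Goemans and Bertsimas [1993] take $\lceil\eta_k/2\rceil$ copies of a minimum spanning tree on $N_{k+}$ and $\lfloor\eta_k/2\rfloor$ copies of a minimum perfect matching on the tree's odd-degree nodes. They show that the stage guarantees $\theta_1=2-2/n$ and $\theta_k=\lceil3\eta_k/2\rceil/\eta_k$ hold. Here $A\ge\lceil3\eta_2/2\rceil/(\eta_2+1)\ge1$, so Theorem 3 gives the bound of BMM's Corollary 8.

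**Corollary 5.**
*Under these assumptions, with duplication permitted, the tree + matching design costs at most*
$$\Big(1-\frac1n+\sum_{k=2}^K\frac{\lceil3\eta_k/2\rceil}{q_k}\Big)L_{DIV}.$$

### 3.3 Unitary MNB problems without edge duplication: Tree Completion heuristic

Charging the heuristic to one optimal solution also gives the bound in BMM's Proposition 9, without their Lagrangian decomposition. Suppose that $G$ is complete, the costs satisfy the triangle inequality, and duplication is forbidden. Suppose also that the instance is *unitary*, meaning that the pairs with $r_{ij}\ge1$ form a connected graph on $N_{1+}$.

The *Tree Completion heuristic* first solves the *critical problem*, which is [CUT] restricted to the critical cutsets. It then contracts the resulting network to one node and adds a minimum spanning tree on that node and the remaining regular nodes. Let $Z^{TC}$ be the total cost.

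We use the following result of Goemans and Bertsimas [1993]. Under the triangle inequality, a minimum spanning tree on $T\subseteq N$ costs at most $(2-2/|T|)\,c\cdot a$ for every $a\ge0$ with $a(S)\ge1$ on all cutsets separating two nodes of $T$.

**Proposition 6.**
*Under these assumptions, suppose the first step costs at most $\theta\ge1$ times the optimal value of the critical problem. Then $Z^{TC}\le(\theta+1)Z_{BRANCH}$. If the factor $\theta$ holds relative to that problem's relaxation, then $Z^{TC}\le(\theta+1)L_{BRANCH}$. Each inequality is strict when its right side is positive.*

**Proof:**
Let $(b,z)$ be optimal for [BRANCH], or for its relaxation in the second case. By (2.5), the first step costs at most $\theta\,c\cdot z$. The second step costs no more than a minimum spanning tree on $N_{1+}$, because that tree remains connected after the contraction. By (2.5) and the unitary assumption, the cited result applies with $T=N_{1+}$ and $a=b+\frac12z$. Hence
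$$Z^{TC}\le\theta\,c\cdot z+(1-\tfrac1n)(2\,c\cdot b+c\cdot z)\le(\theta+1)\,c\cdot(b+z),$$
and the last inequality is strict if $c\cdot(b+z)>0$. ♦

## 4. Conclusions

With edge duplication, the Overlay bound can be read directly from an optimal solution of the halving relaxation. The cost common to its two halves is charged at the rate $\frac12\theta_1+A$, and the excess cost of the first half at the rate $\theta_1$. Since the halving model is the weakest connectivity-splitting model, this one calculation bounds the heuristic against all of them. The other models can be strictly stronger, and we leave open whether they support smaller worst-case ratios.

## APPENDIX A
### The connectivity-dividing models are not LP-equivalent

**Example 1.** Take the cycle $s,v,t,w$ together with the chord $st$, and give all five edges unit cost. Let $r_{st}=2$, and let every other pair have requirement one. We show, with or without duplication, that
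$$L_{DIV(2)}\le3<4-\frac2\delta\le L_{DIV(\delta)}\qquad\text{for every }\delta>2.$$

Set $x=\frac12$ on the cycle edges and $y=1$ on the chord, with all other entries zero. Every cutset contains at least two cycle edges, and every critical cutset contains the chord. Thus $(x,y)$ is feasible for [HALF] and costs 3.

Now take any fractional solution of [DIV($\delta$)], and form $(\hat x,\hat y)$ by (2.6). Put $\varepsilon=\alpha_1/(1-\alpha_1)=1-2/\delta\in(0,1)$. Since $\mu=1$, we have $\hat x\ge\varepsilon\hat y$. The cutsets $\{v\}$ and $\{w\}$ partition the cycle edges, so
$$c\cdot\hat x\ge2+\hat x_{st}\ge2+\varepsilon\hat y_{st}.$$
The cutset $\{s\}$ gives $c\cdot\hat y\ge1$, and the cutsets $\{s\}$ and $\{t\}$ together give $c\cdot\hat y\ge2-\hat y_{st}$. Combining these with weights $1-\varepsilon$ and $\varepsilon$ yields
$$c\cdot\hat y\ge1+\varepsilon-\varepsilon\hat y_{st}.$$
The solution therefore costs at least $3+\varepsilon=4-2/\delta$. ♦

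The proof of BMM's Proposition 4 arranges $x\ge y$ by replacing $x$ and $y$ with their coordinatewise maximum and minimum. This step need not preserve feasibility: for the solution of cost 3 above, the minimum is the zero vector.
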